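\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newenvironment{proof}{\quad{\it Proof:\ }}{\hfill\IEEEQED\par}
\newenvironment{proof-of}[1]{\quad{\it Proof of #1:\ }}{\hfill\IEEEQED\par}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\Htwo}{{\mathbb H_2}}
\newcommand{\Hinf}{{\mathbb H_\infty}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Near-Optimal Structured Model Reduction of Stochastic Biochemical Networks without Structured Gramians}
\author{Claude}
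\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for structured balancing require block-diagonal Gramians, which many stable networks do not have, and they do not compare the result with the best reduced model. We address both issues for the Linear Noise Approximation at a stable steady state, with the error measured by the relative entropy rate. Beyond stability, we assume only that the Kalman filters involved are stable. A semidefinite programme gives a lower bound on the error of all structured models with $r$ hidden states. Its solution can be rounded to a structured model with $m\ge r$ hidden states whose error, up to any tolerance, is within the factor $1+r/((1-\rho_1^2)(m+1-r))$ of this bound. Here $\rho_1<1$ is the largest past--future canonical correlation at a module boundary. When there is a single hidden subnetwork, which may read all retained species, a second programme achieves the factor $2(r+1)$ with $r$ states, whatever the size and rates of the network. That model is stable and has the exact covariance of the retained species. For several subnetworks we give a sufficient condition for stability. As a by-product, the squared $\Htwo$ error of optimal model reduction is approximated within the factor $(m+1)/(m+1-r)$.
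\end{abstract}

\section{Introduction - Models}
Molecule numbers in a reaction network are described by the Chemical Master Equation, which is rarely tractable. In a large volume, the fluctuations about a stable steady state $x_{ss}$ follow the \emph{Linear Noise Approximation} (LNA)
\begin{equation}\label{eq:lna}
d\eta=\mathcal S\big(f'(x_{ss})\,\eta\,dt+\diag(f(x_{ss}))^{1/2}dw\big),
\end{equation}
where $\mathcal S$ is the stoichiometry matrix, $f$ is the vector of fluxes, and $w$ is a Wiener process with one component per reaction. Usually only some species are of interest. One would like to retain them and to replace each subnetwork of the remaining, \emph{hidden}, species by a few abstract states.

Time-scale separation \cite{thomas} does this when the hidden species are fast. Sootla and Anderson \cite{sootla} proposed to use structured balancing \cite{beck,sandberg} instead, with the noise as an input. Their $\Hinf$ bound needs block-diagonal generalised Gramians. They show that these exist for a class of diagonally dominant drift matrices, and they leave the general existence question open. They also argue for the $\Htwo$ norm as a criterion for stochastic models, but their $\Htwo$ procedure has no error bound.

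The existence problem is a real obstruction: one retained species that is unstable on its own can rule out such Gramians. The known alternatives have weaker guarantees. Balancing the diagonal blocks of the ordinary Gramians \cite{enns,vandendorpe,sandberg} is a heuristic in general. Robust performance analysis turns errors of modules into errors of the network \cite{janssen,zhang}, and graph contractions preserve stability for suitable classes of networks \cite{leiter}. To our knowledge, none of these methods bounds the ratio between its error and that of the best structured model.

Such a comparison is difficult even without structure. For $\Htwo$ reduction and reduced order filtering, the standard algorithms seek stationary points \cite{gugercin,bernstein}. Global formulations lead to polynomial systems \cite{hanzon} or to matrix inequalities with a rank constraint \cite{grigoriadis}. The relative entropy rate, studied for Gaussian processes in \cite{stoorvogel} and for reaction networks in \cite{katsoulakis}, also gives a nonconvex problem. Balanced stochastic truncation has an a priori relative error bound \cite{green}, but it does not respect modules.

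\emph{Contributions.} We show that, in the relative entropy rate, structured reduction needs no structured Gramians and can be solved near-optimally by convex optimisation. The network must be stable, and its Kalman filters and those of the competing models must be stable (Assumption~\ref{as:main} and Definition~\ref{def:red}).

The main step is Theorem~\ref{thm:inertia}. It shows that the rank constraint of reduced order filtering can be replaced, without loss, by a constraint on the number of \emph{positive} eigenvalues. Unlike rank, this number can be lowered by rescaling. Theorem~\ref{thm:main} uses this to round a semidefinite relaxation, which also distributes the states among the modules. The approximation factor depends on the network only through its canonical correlations. Theorem~\ref{thm:hankel} gives an error bound that needs no optimisation. For one hidden subnetwork reading all retained species, which is the setting of \cite{sootla}, Theorem~\ref{thm:single} gives a stable model and the universal factor $2(r+1)$. Our reduced models are built from observers, and in general they are not projections of the original equations.

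Several ingredients have precedents. The construction of an unstable system whose inertia counts its stable modes follows Glover's proof \cite{glover} of the Adamjan--Arov--Krein theorem. Weighted and $L^p$ versions of that theorem are due to Treil and Volberg \cite{treil} and to Baratchart and Seyfert \cite{baratchart}; these are the closest relatives of Theorem~\ref{thm:inertia} that we know. Relaxing a projector to a contraction of bounded trace is standard \cite{overton}, and the factor $(m+1)/(m+1-r)$ also appears in column subset selection \cite{guruswami}.

\textbf{\emph{Organisation.}} Section~\ref{s:prel} splits the problem into one filtering problem per module, and Section~\ref{s:inertia} characterises the optimal filtering error. Section~\ref{s:mor} treats general networks and Section~\ref{s:single} a single hidden subnetwork. Section~\ref{s:ex} contains an example. Technical proofs are in the Appendices.

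\textbf{\emph{Notation.}} $A^\ast$ is the conjugate transpose and $A^+$ the pseudoinverse. For symmetric $A$, we write $A\succeq0$ ($A\succ0$) if it is positive semidefinite (definite), and $\pi(A)$ for the number of its positive eigenvalues. By simultaneous diagonalisation,
\begin{equation}\label{eq:pi}
\pi(A-B)=\pi(B^{-1}-A^{-1})\quad\text{for }A,B\succ0 .
\end{equation}
The conditional covariance of jointly Gaussian vectors is $\cov(\xi\,|\,u)$. All Wiener processes are standard.

\section{Preliminaries}\label{s:prel}
\subsection{The LNA as a Network of Modules}
A \emph{network} is a system of the form
\begin{equation}\label{eq:net}
\begin{aligned}
dy&=S\,dv=\textstyle\sum_{i=1}^M S_i\,dv_i,\\
dv_i&=(C_ix_i+D_iu_i)\,dt+dw_i,\\
dx_i&=(A_ix_i+G_iu_i)\,dt+H_i\,dv_i+B_i\,d\beta_i ,
\end{aligned}
\end{equation}
where the $w_i$, $\beta_i$ are independent Wiener processes. The vector $y$ holds the retained species. Module $i$ has the hidden state $x_i$, possibly empty. It reads a subvector $u_i=U_iy$ and acts on $y$ through $v_i$.

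Every LNA \eqref{eq:lna} with positive fluxes has this form, for any choice of retained species. Partition the hidden species so that no reaction involves two groups, as reactants, products or modifiers. Let $v_i$ collect the fluctuations of the counts of the reactions that involve both group $i$ and a retained species, each divided by the square root of its flux. The reactions internal to the group supply $\beta_i$. The reactions without hidden species form one more module.

If the noise intensity of $y$ is nonsingular, there is a second option. Take $M=1$ and $u_1=y$, and let $S$ be the square root of that intensity. Then $v$ records only the increments of $y$.

Two steady-state Kalman filters are attached to a module with hidden states. The \emph{module filter} uses only the equations of the module. Let $\Theta_i$ solve
\begin{equation}\label{eq:are}
A_i\Theta_i+\Theta_iA_i^\ast+B_iB_i^\ast=\Theta_iC_i^\ast C_i\Theta_i
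\end{equation}
with $F_i=A_i-\Theta_iC_i^\ast C_i$ Hurwitz. The filter is
\begin{equation}\label{eq:modfilter}
\begin{aligned}
d\hat x_i&=(A_i\hat x_i+G_iu_i)dt+H_idv_i+\Theta_iC_i^\ast(dv_i-s_idt),\\
s_i&=C_i\hat x_i+D_iu_i .
\end{aligned}
\end{equation}
The \emph{local filter} estimates all states of the network other than $u_i$ from the past of $(u_i,dv_i)$.

\begin{assum}\label{as:main}
The drift matrix of \eqref{eq:net} is Hurwitz, and the network is stationary. The Riccati equations of the module filters and of the local filters have stabilising solutions.
\end{assum}

This assumption is in force throughout. It implies that $S$ has full row rank, since otherwise a combination of retained species would be conserved. The condition on the Riccati equations holds for every stable LNA in which each species has its own degradation reaction (Appendix~\ref{app:prel}).

\subsection{The Relative Entropy Rate}
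\begin{defn}\label{def:red}
A \emph{reduced network} is a system \eqref{eq:net} with the same $S_i$ and $U_i$, whose equations \eqref{eq:are} have stabilising solutions. Its other matrices are arbitrary. Its \emph{order} is the total dimension of its hidden states.
\end{defn}

A reduced network thus keeps the retained species, the stoichiometry and noise of the reactions acting on them, and the pattern of interconnection. Start it from a nondegenerate Gaussian law. Let $\mathbb P_T$ and $\hat{\mathbb P}_T$ be the laws of $(y,v-v(0))$ on $[0,T]$ in the full and the reduced network. The \emph{error} is
\[
\cD=\lim_{T\to\infty}\frac1T\int\log\frac{d\mathbb P_T}{d\hat{\mathbb P}_T}\,d\mathbb P_T .
\]
It is the rate at which an observer of these signals gains evidence against the reduced network. We write $\cD_r$ for the infimum of $\cD$ over reduced networks of order at most $r$, stable or not.

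\begin{prop}\label{prop:kl}
Let $\hat s_i$ be the stationary output of the filter \eqref{eq:modfilter} of the reduced module $i$, driven by the signals of the full network. Then
\begin{equation}\label{eq:kl}
\cD=\tfrac12\textstyle\sum_i\E\|s_i-\hat s_i\|^2 .
\end{equation}
\end{prop}

This follows from Girsanov's theorem (Appendix~\ref{app:prel}). The expectations refer to the full network, so the $i$th term does not depend on how the other modules are reduced. This is why no structured Gramian will be needed.

\subsection{The Filtering Problem of One Module}
Fix a module with hidden states and put $u=u_i$. Both $dv_i$ and $du$ are linear functions of $dv$. Choose $\Pi$ with orthonormal rows so that $d\bar v=\Pi\,dv$ and $(dv_i,du)$ are linear functions of each other, and so that the first block of $\bar v$ is $v_i$.

\begin{lem}\label{lem:local}
The local filter can be written as
\begin{equation}\label{eq:local}
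\begin{aligned}
d\bar v&=(C\xi+Du)\,dt+d\nu,\qquad du=K\,d\bar v,\\
d\xi&=(F\xi+Gu)\,dt+H\,d\bar v .
\end{aligned}
\end{equation}
Here $\nu$ is a Wiener process, $F$ and the drift matrix of $(u,\xi)$ are Hurwitz, and $(u,\xi)$ has covariance $\diag(P_u,P)\succ0$. If $L$ is the first block row of $C$, then $s_i-L\xi$ is a linear function of $u$.
\end{lem}

The proof is in Appendix~\ref{app:prel}. A \emph{filter of order $m$} is the stationary solution $z\in\R^m$ of
\begin{equation}\label{eq:filter}
dz=(\hat Fz+\hat Gu)\,dt+\hat H\,d\bar v,\qquad \hat F\text{ Hurwitz}.
\end{equation}
Its \emph{cost} is $\tr(L\cov(\xi\,|\,u,z)L^\ast)$. Let $e_m$, or $e_m^{(i)}$, be the infimum of the cost over filters of order at most $m$.

\begin{prop}\label{prop:split}
A choice of one filter per module defines a reduced network with the same orders, whose error is half the sum of the costs. Moreover,
\[
\cD_r=\tfrac12\min\big\{\textstyle\sum_ie^{(i)}_{r_i}:\ \sum_ir_i\le r\big\}.
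\]
\end{prop}
\begin{proof}
Modules without hidden states are left unchanged and cost nothing. For the others write $\hat Hd\bar v=\hat H_1dv_i+\hat H_2du$. Take $z-\hat H_2u$ as the hidden state, and the linear function $\E[s_i\,|\,u,z]$ as the drift of $v_i$. This module has $A_i=\hat F$ and $B_i=0$, so $\Theta_i=0$ and the module is its own filter. Now \eqref{eq:kl} gives the first claim. Conversely, the filter \eqref{eq:modfilter} of any reduced module has the form \eqref{eq:filter}, and $\hat s_i$ is linear in $(u,z)$. Hence $\E\|s_i-\hat s_i\|^2$ is at least its cost.
\end{proof}

Finally, define $Q\succeq0$, $X_0\succ0$ and $Z\succ0$ by
\begin{gather*}
F^\ast Q+QF+C^\ast C=0,\qquad X_0=(P^{-1}+Q)^{-1},\\
F^\ast Z+ZF+I=0 .
\end{gather*}
If $\tau_j$ are the eigenvalues of $PQ$, we call $\rho_j=(\tau_j/(1+\tau_j))^{1/2}$ the \emph{canonical correlations} of the module. They are the canonical correlations between the past and the future of $d\bar v$, given the present value of $u$. Indeed, the future amounts to observing $Ce^{Ft}\xi(0)$ in unit white noise, which lowers the covariance of $\xi(0)$ from $P$ to $X_0$.

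\section{Reduced Order Filters and Inertia}\label{s:inertia}
In this section we use only the properties of \eqref{eq:local} listed in Lemma~\ref{lem:local}, and $L$ may be any matrix. Our first main result is the following.

\begin{theorem}\label{thm:inertia}
For every $m\ge0$, the number $e_m$ is the infimum of $\tr(LJ^{-1}L^\ast)$ over all $J\succ0$ such that
\begin{equation}\label{eq:J}
F^\ast J+JF\preceq C^\ast C,\qquad \pi(J-P^{-1})\le m .
\end{equation}
\end{theorem}

The matrix $J-P^{-1}$ may have full rank: its negative eigenvalues cost no states. The proof rests on two lemmas. The first lists the constraints that every filter satisfies.

\begin{lem}\label{lem:nec}
For a filter of order $r$, let $\Sigma=\cov(\xi\,|\,u,z)$ and $X=\Sigma(I+Q\Sigma)^{-1}$. Then
\begin{gather}
0\preceq\Sigma\preceq P,\qquad \rank(P-\Sigma)\le r,\label{eq:nec1}\\
F\Sigma+\Sigma F^\ast\preceq\Sigma C^\ast C\Sigma,\label{eq:nec2}\\
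0\preceq X\preceq X_0,\qquad \rank(X_0-X)\le r,\label{eq:nec3}\\
FX+XF^\ast\preceq0.\label{eq:nec4}
\end{gather}
\end{lem}
\begin{proof}
Since $P=\cov(\xi\,|\,u)$, conditioning on $r$ more variables gives \eqref{eq:nec1}. Let $e=\xi-\E[\xi\,|\,u,z]$. By \eqref{eq:local} and \eqref{eq:filter}, there are a matrix $\Gamma$ and a linear function $\ell$ with
\[
de=\big((F+\Gamma C)e+\ell(u,z)\big)dt+\Gamma\,d\nu .
\]
The process $e$ is stationary and uncorrelated with $(u,z)$, so
\[
(F+\Gamma C)\Sigma+\Sigma(F+\Gamma C)^\ast+\Gamma\Gamma^\ast=0 .
\]
Completing the square in $\Gamma$ gives \eqref{eq:nec2}.

The map $\Sigma\mapsto X$ equals $(\Sigma^{-1}+Q)^{-1}$ on positive definite matrices, so by continuity it is monotone on semidefinite ones. The remaining claims follow from
\[
X_0-X=(I+PQ)^{-1}(P-\Sigma)(I+Q\Sigma)^{-1}
\]
and
\begin{multline*}
(I+\Sigma Q)(FX+XF^\ast)(I+Q\Sigma)\\
=F\Sigma+\Sigma F^\ast+\Sigma(QF+F^\ast Q)\Sigma ,
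\end{multline*}
where $QF+F^\ast Q=-C^\ast C$.
\end{proof}

The second lemma constructs a filter. It is convenient to allow an additional noise input.

\begin{lem}\label{lem:con}
Let $\Sigma\succ0$ be such that $Y=P-\Sigma$ is nonsingular and
\[
N=\Sigma C^\ast C\Sigma-F\Sigma-\Sigma F^\ast\succ0 .
\]
Then $\Phi=F-\Sigma C^\ast C-NY^{-1}$ has exactly $\pi(Y)$ eigenvalues in the open left half-plane. Let the rows of $V$ be a basis of the corresponding left invariant subspace, so that $V\Phi=\hat FV$. Let $z$ be the stationary solution of
\begin{multline}\label{eq:z}
dz=\big(\hat Fz+V(G-\Sigma C^\ast D)u\big)dt\\
+V(H+\Sigma C^\ast)\,d\bar v+VN^{1/2}d\beta ,
\end{multline}
where $\beta$ is an independent Wiener process. Then $\cov(\xi\,|\,u,z)\preceq\Sigma$.
\end{lem}
\begin{proof}
(i) \emph{An indefinite Lyapunov equation.} Consider the full order, possibly unstable, observer
\begin{multline*}
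d\zeta=\big(\Phi\zeta+(G-\Sigma C^\ast D)u\big)dt\\
+(H+\Sigma C^\ast)\,d\bar v+N^{1/2}d\beta .
\end{multline*}
Then $V\zeta$ obeys \eqref{eq:z}, and $e=\xi-\zeta$ obeys
\[
de=\big((F-\Sigma C^\ast C)e+NY^{-1}\zeta\big)dt-\Sigma C^\ast d\nu-N^{1/2}d\beta .
\]
Substitute $d\bar v=(C\zeta+Ce+Du)dt+d\nu$. Let $\cA$ and $\cB$ be the drift and noise matrices of $(u,\zeta,e)$, and put $\cP=\diag(P_u,Y,\Sigma)$. We claim that
\begin{equation}\label{eq:big}
\cA\cP+\cP\cA^\ast+\cB\cB^\ast=0 .
\end{equation}
With $\tilde H=H+\Sigma C^\ast$, the $(e,u)$, $(e,\zeta)$ and $(e,e)$ blocks of the left side are
\begin{gather*}
\Sigma C^\ast K^\ast-\Sigma C^\ast K^\ast,\\
N+\Sigma C^\ast\tilde H^\ast-\Sigma C^\ast\tilde H^\ast-N,\\
F\Sigma+\Sigma F^\ast-2\Sigma C^\ast C\Sigma+\Sigma C^\ast C\Sigma+N .
\end{gather*}
All three vanish. The map $(u,\zeta,e)\mapsto(u,\zeta+e)$ takes the system to \eqref{eq:local} and takes $\cP$ to $\diag(P_u,P)$. The remaining blocks of \eqref{eq:big} are therefore the Lyapunov equation of \eqref{eq:local}, which proves the claim.

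(ii) \emph{Counting stable modes.} In the coordinates $(u,\xi,\zeta)$, the matrix $\cA$ is block lower triangular. Its diagonal blocks are a Hurwitz matrix and $\Phi$. By \eqref{eq:big}, a left eigenvector with an imaginary eigenvalue annihilates $\cB$. Since $N\succ0$, its $\zeta$ component is zero, which is impossible because the first block is Hurwitz. Thus $\cA$ has no imaginary eigenvalues.

Again by \eqref{eq:big}, the form $\cP$ is positive semidefinite on the stable left invariant subspace of $\cA$, and negative semidefinite on the antistable one. These subspaces are complementary and $\cP$ is nonsingular. Hence the stable subspace has dimension $\pi(\cP)=\dim u+\pi(Y)+\dim\xi$, and $\Phi$ has $\pi(Y)$ stable eigenvalues.

(iii) \emph{The error.} The variables $(u,\xi,V\zeta)$ form a closed stable system. Its Lyapunov equation has a unique solution, so its stationary covariance can be read off from $\cP$:
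\[
\E zu^\ast=0,\qquad \E zz^\ast=VYV^\ast,\qquad \E\xi z^\ast=YV^\ast .
\]
Moreover $VYV^\ast\succ0$, because $VNV^\ast\succ0$. Therefore
\[
\cov(\xi\,|\,u,z)=\Sigma+\big[Y-YV^\ast(VYV^\ast)^{-1}VY\big].
\]
The form $Y$ is positive definite on the range of $V^\ast$, which has dimension $\pi(Y)$. So it is negative definite on the $Y$-orthogonal complement. The bracket is the form $Y$ evaluated on the component in that complement, and it is thus negative semidefinite.
\end{proof}

\begin{proof-of}{Theorem~\ref{thm:inertia}}
Let $J$ satisfy \eqref{eq:J} and put $J_\delta=(1-\delta)J+\delta^2Z$. For small $\delta>0$ we have $0\prec J_\delta\preceq J$ and $F^\ast J_\delta+J_\delta F\prec C^\ast C$. Also $J_\delta-P^{-1}$ is nonsingular, since its determinant is a nonzero polynomial in $\delta$. By \eqref{eq:pi}, Lemma~\ref{lem:con} applies to $\Sigma=J_\delta^{-1}$ with $\pi(Y)\le m$. Deleting $\beta$ from \eqref{eq:z} removes an independent summand from $z$, which cannot increase the cost. This gives a filter of cost at most $\tr(LJ_\delta^{-1}L^\ast)$, and we let $\delta\to0$.

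Conversely, take a filter of order at most $m$, and let $X$ be as in Lemma~\ref{lem:nec}. Put $J=(X+\delta Z^{-1})^{-1}-Q$. Since $X\preceq X_0$, we have $J\succ0$ for small $\delta$. The conditions \eqref{eq:J} follow from \eqref{eq:nec4}, \eqref{eq:nec3} and \eqref{eq:pi}. Finally, $J^{-1}\to\Sigma$ as $\delta\to0$.
\end{proof-of}

\section{Solutions to Structured Model Reduction by Semidefinite Programming}\label{s:mor}
\subsection{A Relaxation and its Rounding}\label{ss:sdp}
In this subsection $F$, $C$, $L$, $P$, $Q$, $X_0$ denote the block-diagonal matrices assembled from all modules with hidden states. Let $\rho_1\ge\rho_2\ge\dots$ be the merged list of their canonical correlations, continued by zeros. For block-diagonal $X$, consider
\begin{equation}\label{eq:sdp}
\begin{aligned}
\gamma_r=\min_X~~&\tfrac12\tr\big(LX(I-QX)^{-1}L^\ast\big)\\
\text{s. t.: }&FX+XF^\ast\preceq0,\quad 0\preceq X\preceq X_0,\\
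&\tr(I-X_0^{-1}X)\le r .
\end{aligned}
\end{equation}
The point $X_0$ is always feasible, by Lemma~\ref{lem:nec} for the filter of order zero. On the feasible set $Q^{1/2}XQ^{1/2}\prec I$, and the objective is the least value of $\frac12\tr(\Omega)$ subject to
\[
\begin{pmatrix}\Omega-LXL^\ast&LXQ^{1/2}\\ Q^{1/2}XL^\ast&I-Q^{1/2}XQ^{1/2}\end{pmatrix}\succeq0 .
\]
Hence \eqref{eq:sdp} is a semidefinite programme.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold. Let $r,d\ge0$ and $m\ge r+d$ be integers, and put
\[
\lambda=1+\frac{r}{(1-\rho_{d+1}^2)(m+1-d-r)} .
\]
Then $\gamma_r\le\cD_r$. For every $\varepsilon>0$, a solution of \eqref{eq:sdp} yields, through \eqref{eq:z}, a reduced network of order at most $m$ with
\[
\cD\le\lambda\gamma_r+\varepsilon\le\lambda\cD_r+\varepsilon .
\]
\end{theorem}

With $d=0$ this is the factor in the abstract. A few correlations close to one can be paid for with one state each. For instance, if only $d$ of the $\rho_j^2$ exceed $1/2$, then $3r+d$ states give a factor below $2$. The factor tends to one as $m$ grows.

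\begin{proof}
(i) \emph{Lower bound.} Take filters whose orders sum to at most $r$, and assemble $X$ from Lemma~\ref{lem:nec}. The eigenvalues of $I-X_0^{-1}X$ lie in $[0,1]$, and at most $r$ of them are nonzero. So $X$ is feasible. Since $X(I-QX)^{-1}=\Sigma$, Proposition~\ref{prop:split} gives $\gamma_r\le\cD_r$.

(ii) \emph{Rounding.} Let $X$ be optimal. Replacing it by $(1-\delta)X+\delta X_0$, we may assume $X\succ0$ at an arbitrarily small cost. Put
\[
J=\lambda^{-1}(X^{-1}-Q)\succeq\lambda^{-1}P^{-1}.
\]
Then $F^\ast J+JF\preceq\lambda^{-1}C^\ast C\preceq C^\ast C$. Moreover, $\frac12\tr(LJ^{-1}L^\ast)$ is $\lambda$ times the objective at $X$.

Let $\theta=r/(m+1-d)<1$. By the trace constraint, at most $m-d$ eigenvalues of $I-X_0^{-1}X$ exceed $\theta$. Therefore, as quadratic forms,
\[
X^{-1}\le(1-\theta)^{-1}(P^{-1}+Q)
\]
on a subspace of codimension at most $m-d$. Similarly $Q\le\tau P^{-1}$ on a subspace of codimension at most $d$, where $1+\tau=(1-\rho_{d+1}^2)^{-1}$. On the intersection,
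\[
\lambda J\le\frac{P^{-1}+\theta Q}{1-\theta}
\le\Big(1+\frac{\theta(1+\tau)}{1-\theta}\Big)P^{-1}=\lambda P^{-1}.
\]
Hence $\pi(J-P^{-1})\le m$. Let $m_i$ be the number of positive eigenvalues of the $i$th block of $J-P^{-1}$, so that $\sum_im_i\le m$. Apply the construction in Theorem~\ref{thm:inertia} to each block, and then Proposition~\ref{prop:split}.
\end{proof}

The same argument applies to the $\Htwo$ criterion, and there the canonical correlations disappear.

\begin{cor}\label{cor:h2}
Let $\cG(s)=L(sI-A)^{-1}B$, with $A$ Hurwitz and controllability Gramian $P\succ0$. Let $h_r$ be the minimum of $\tr(LXL^\ast)$ subject to
\[
AX+XA^\ast\preceq0,\quad 0\preceq X\preceq P,\quad \tr(I-P^{-1}X)\le r .
\]
Then $\|\cG-\cG^r\|_\Htwo^2\ge h_r$ for every stable strictly proper $\cG^r$ of order at most $r$. For $m\ge r$ and $\varepsilon>0$, the rounding above gives a stable $\hat\cG$ of order at most $m$ with
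\[
\|\cG-\hat\cG\|_\Htwo^2\le\frac{m+1}{m+1-r}\,h_r+\varepsilon .
\]
\end{cor}
\begin{proof}
In \eqref{eq:local} take $u$ empty, $C=0$, $F=A$ and $H=B$. Then $d\bar v$ is white noise, and $e_m$ is the infimum of the squared $\Htwo$ error at order $m$. Since $Q=0$, the proof of Theorem~\ref{thm:main} applies with $X_0=P$ and $d=\tau=0$.
\end{proof}

If $L$ selects $k\le m$ species, we can pad $\hat\cG$ to order $m$ and perturb its output matrix to have full row rank. These species can then be taken as its first $k$ states. This gives an error guarantee for the $\Htwo$ problem considered in \cite{sootla}, for every stable LNA. Here $r$ and $m$ count all states.

\subsection{An Algebraic Error Bound}
Theorem~\ref{thm:inertia} also gives a bound in terms of weighted Hankel singular values. Let
\[
P_i=\cov(x_i\,|\,u_i)-\Theta_i,\qquad F_i^\ast Q_i+Q_iF_i+C_i^\ast C_i=0 .
\]
The matrix $P_i$ equals $\cov(\hat x_i\,|\,u_i)$ and is obtained from the ordinary covariance of the LNA. Let $\sigma_{i,1}^2\ge\sigma_{i,2}^2\ge\dots$ be the eigenvalues of $P_iQ_i$, continued by zeros.

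\begin{theorem}\label{thm:hankel}
Let Assumption~\ref{as:main} hold. For any integers $m_i\ge0$ and any $\varepsilon>0$, there is a reduced network with at most $m_i$ hidden states in module $i$ and
\[
\cD\le\textstyle\sum_i|\tr(F_i)|\,\sigma_{i,m_i+1}^2+\varepsilon .
\]
\end{theorem}
\begin{proof}
Fix a module. By the proof of Lemma~\ref{lem:local}, $\hat x_i-\E[\hat x_i\,|\,u]=T\xi$ for some matrix $T$. Hence $L=C_iT$ and $TPT^\ast=P_i$. Comparing first the noise terms and then the drifts in \eqref{eq:modfilter} and \eqref{eq:local} gives $TF=F_iT$.

For $\sigma>\sigma_{i,m_i+1}$ put $J=\sigma^{-2}T^\ast Q_iT+\delta Z$. Then $F^\ast J+JF\prec0$. The matrices $PT^\ast Q_iT$ and $P_iQ_i$ have the same nonzero eigenvalues, so $\pi(J-P^{-1})\le m_i$ for small $\delta>0$. We also have $Q_i^{1/2}TJ^{-1}T^\ast Q_i^{1/2}\preceq\sigma^2I$ and $\ker Q_i\subset\ker C_i$. Therefore
\begin{align*}
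\tr(LJ^{-1}L^\ast)&\le\sigma^2\tr(C_iQ_i^+C_i^\ast)\\
&=-2\sigma^2\tr(Q_i^+Q_iF_i).
\end{align*}
The last trace is that of $F_i$ on the quotient by the invariant subspace $\ker Q_i$. As $F_i$ is Hurwitz, its modulus is at most $|\tr(F_i)|$. Theorem~\ref{thm:inertia} and Proposition~\ref{prop:split} complete the proof.
\end{proof}

\subsection{On Stability of the Reduced Network}
Each filter constructed above is stable, but the reduced network as a whole need not be. Its growth rate is, however, bounded by its error, and an exponential weight turns this into a stability test.

Replacing $x_i$ by $\hat x_i$ puts the full network in innovations form, with $A_i=F_i$ and $B_i=0$. The \emph{$\alpha$-shifted network} is obtained by adding $\alpha I$ to the drift matrix of this form. We require that the matrices $F_i+\alpha I$ be Hurwitz and that the shifted network satisfy Assumption~\ref{as:main}. The shift adds the terms $\alpha y\,dt$ and $\alpha u\,dt$ to the equations for $y$ and $u$. These terms are known to the filters and do not affect the proofs above.

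\begin{prop}\label{prop:stab}
(i) Every eigenvalue of the drift matrix of a reduced network has real part at most $\cD$.

(ii) Let $\alpha>0$ be as above, and let Theorem~\ref{thm:main} or~\ref{thm:hankel}, applied to the $\alpha$-shifted network, give the error $\cD^\alpha$. Subtracting $\alpha I$ from the reduced drift gives a reduced network with $\cD\le\cD^\alpha$. It is stable if $\cD^\alpha<\alpha$.
\end{prop}

The proof is in Appendix~\ref{app:stab}. The guarantee of near-optimality in (ii) refers to the shifted problem.

\section{Model Reduction with a Single Hidden Subnetwork}\label{s:single}
Assume now that only one module has hidden states and that it reads all retained species, so $u=y$. The drifts of the other $v_j$ are functions of $y$, and hence $C^\ast C=L^\ast L$. In this case we can remove the canonical correlations from the factor and guarantee stability.

For $\gamma\ge0$ consider the linear matrix inequalities in $\Sigma$ and $W$:
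\begin{equation}\label{eq:lmi}
\begin{gathered}
0\preceq\Sigma\preceq P,\qquad \tr(I-P^{-1}\Sigma)\le r,\\
F\Sigma+\Sigma F^\ast\preceq W,\qquad 0\preceq W\preceq\gamma\Sigma,\\
\tr(C\Sigma C^\ast)\le\gamma,\qquad \tr(P^{-1}W)\le\gamma .
\end{gathered}
\end{equation}
Feasibility is monotone in $\gamma$, so the infimum $\gamma_\star$ of the feasible values can be found by bisection.

\begin{theorem}\label{thm:single}
Let Assumption~\ref{as:main} hold, and let the only module with hidden states read all of $y$. Then $\gamma_\star\le2\cD_r$. For every $\varepsilon>0$, a solution of \eqref{eq:lmi} with $\gamma$ close to $\gamma_\star$ yields a reduced network of order at most $r$ with
\[
\cD\le(r+1)\gamma_\star+\varepsilon\le2(r+1)\cD_r+\varepsilon .
\]
This network is stable, and its stationary covariance of $y$ is exact.
\end{theorem}

In \eqref{eq:lmi} the quadratic term of \eqref{eq:nec2} has been replaced by a free matrix $W$. We realise $W$ by giving the filter a fictitious measurement of $\xi$. In the reduced network this measurement becomes an internal reaction of the module. It adds to the error, but it adds no state.

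\begin{proof}
(i) \emph{Lower bound.} Take a filter of order at most $r$ and cost $\gamma=\tr(C\Sigma C^\ast)$, and put $W=\Sigma C^\ast C\Sigma$. A positive semidefinite matrix is bounded by its trace, so $\Sigma^{1/2}C^\ast C\Sigma^{1/2}\preceq\gamma I$ and $W\preceq\gamma\Sigma$. Since $\Sigma P^{-1}\Sigma\preceq\Sigma$, we also have $\tr(P^{-1}W)\le\gamma$. Lemma~\ref{lem:nec} gives the other constraints. Hence $\gamma_\star\le e_r=2\cD_r$.

(ii) \emph{Rounding.} Let $(\Sigma,W,\gamma)$ satisfy \eqref{eq:lmi}, and choose coordinates with $P=I$. Put $\Sigma_\delta=\Sigma+\delta Z^{-1}$ and $\tilde\Sigma=(r+1)\Sigma_\delta$. The eigenvalues $\mu_j>0$ of $\Sigma_\delta$ satisfy $\sum_j\max(1-\mu_j,0)\le r$. At most $r$ of them are therefore below $1/(r+1)$, so $\pi(P-\tilde\Sigma)\le r$. For small $\delta>0$ the matrix $P-\tilde\Sigma$ is nonsingular.

In an orthonormal eigenbasis of $\Sigma_\delta$ we have $0\le W_{jj}\le\gamma\mu_j$. Consequently
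\begin{equation}\label{eq:rate}
\begin{aligned}
\tr(\Sigma_\delta^{-1}W)&=\textstyle\sum_jW_{jj}+\sum_j(1-\mu_j)W_{jj}/\mu_j\\
&\le(r+1)\gamma .
\end{aligned}
\end{equation}
Let $C_g=((r+1)W)^{1/2}\tilde\Sigma^{-1}$. Append to $\bar v$ the signal
\[
dv_g=C_g\xi\,dt+d\nu_g ,
\]
where $\nu_g$ is an independent Wiener process. The result again has the form \eqref{eq:local}, with $K$ and $H$ padded by zeros and with $\tilde C^\ast\tilde C=C^\ast C+C_g^\ast C_g$. Moreover,
\[
F\tilde\Sigma+\tilde\Sigma F^\ast\prec(r+1)W\preceq\tilde\Sigma\tilde C^\ast\tilde C\tilde\Sigma .
\]
Lemma~\ref{lem:con} gives a process $z$ of dimension at most $r$, driven by $y$, $\bar v$, $v_g$ and $\beta$, with $\cov(\xi\,|\,y,z)\preceq\tilde\Sigma$.

(iii) \emph{The reduced network.} Keep the equations of $y$ and $z$, and replace the drifts of $v$ and $v_g$ by their conditional expectations given $(y,z)$. By Lemma~\ref{lem:cov} in Appendix~\ref{app:stab}, this system is stable and reproduces the covariance of $(y,z)$. Substitute the equation of $v_g$ into that of $z$, and change coordinates as in Proposition~\ref{prop:split}. The system then has the form \eqref{eq:net}, with $(\nu_g,\beta)$ as internal noise. This noise has full rank, and stability implies that the module is detectable. So \eqref{eq:are} has a stabilising solution.

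Start both systems from the stationary law of $(y,z)$. By \eqref{eq:girsanov} and \eqref{eq:rate}, the relative entropy of their laws of $(y,z,v,v_g,\beta)$ on $[0,T]$, divided by $T$, is at most
\begin{align*}
\tfrac12\tr(\tilde C\tilde\Sigma\tilde C^\ast)
&=\tfrac{r+1}2\tr(C\Sigma_\delta C^\ast)+\tfrac12\tr(\Sigma_\delta^{-1}W)\\
&\le(r+1)\gamma+O(\delta).
\end{align*}
Passing to the marginal law of $(y,v)$ cannot increase relative entropy. This proves the bound.
\end{proof}

Lemma~\ref{lem:cov} also applies to the networks given by Theorems~\ref{thm:main} and~\ref{thm:hankel}. In the setting of this section, they too are stable and have the exact covariance of $y$.

\section{Example}\label{s:ex}
Consider a self-activating species $y$ held in check by two inhibitors, whose own noise is neglected:
\begin{gather*}
dy=dv=(y-p_1-p_2)\,dt+dw,\\
\dot p_1=2(y-p_1),\qquad \dot p_2=4(y-p_2).
\end{gather*}
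The characteristic polynomial $s^3+5s^2+8s+8$ is Hurwitz. The first diagonal entry of the drift matrix is positive, so no generalised Gramian is block-diagonal with respect to $y$ and $(p_1,p_2)$. Structured balancing therefore does not apply.

Assumption~\ref{as:main} holds with $\Theta_1=0$, $F=\diag(-2,-4)$ and $L=C=(-1~~{-1})$. The stationary covariance of $(y,p_1,p_2)$ is
\[
\frac1{16}\begin{pmatrix}17&11&14\\11&11&12\\14&12&14\end{pmatrix},
\]
and hence
\[
P=\frac1{136}\begin{pmatrix}33&25\\25&21\end{pmatrix},\qquad
Q=\frac1{24}\begin{pmatrix}6&4\\4&3\end{pmatrix}.
\]
The best model without hidden states has the error $\cD_0=\frac12LPL^\ast=13/34\approx0.38$. The eigenvalues of $PQ$ are approximately $0.1411$ and $9.04\cdot10^{-5}$. Since $|\tr(F)|=6$, Theorem~\ref{thm:hankel} and Lemma~\ref{lem:cov} give a stable model with one hidden state, the exact variance $17/16$ of $y$, and $\cD<5.5\cdot10^{-4}$. The network-dependent constant in Theorem~\ref{thm:main} is $(1-\rho_1^2)^{-1}<1.15$.

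\section{Conclusion}
We have shown that a stable LNA with stable Kalman filters can be reduced module by module without structured Gramians. In the relative entropy rate, the result is within an explicit factor of the best structured model, and a convex programme certifies this.

Several questions remain. We do not know whether the factors are sharp. For several modules, we do not know whether the dependence on the canonical correlations can be removed, and stability is guaranteed only under the test of Proposition~\ref{prop:stab}. We have not analysed the numerical conditioning of the rounding step. Finally, the results concern one steady state. Girsanov's formula also holds for nonlinear and bistable networks, but our construction of filters relies on linearity.

\appendices
\section{Technical Results for Section~\ref{s:prel}}\label{app:prel}
We use two standard facts. The first follows from Girsanov's theorem \cite{liptser}. Let $dv=b\,dt+d\nu$ under $\mathbb P$, with $\nu$ Wiener and $b$ adapted and square integrable. Let $dv=\hat b\,dt+d\hat\nu$ under $\hat{\mathbb P}$, with $\hat\nu$ Wiener and $\hat b$ the output of a linear filter driven by $v$ and an initial datum. If $c$ is the relative entropy of the initial data, then
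\begin{equation}\label{eq:girsanov}
\int\log\frac{d\mathbb P_T}{d\hat{\mathbb P}_T}\,d\mathbb P_T\le c+\frac12\int_0^T\E\|b-\hat b\|^2dt ,
\end{equation}
where the expectation is under $\mathbb P$. Equality holds if $b$ is also the output of such a filter.

The second fact concerns a filter Riccati equation with a stabilising solution $\Theta$. Its differential equation converges to $\Theta$ from every initial value that is positive definite or dominates $\Theta$ \cite{callier}.

\begin{proof-of}{Proposition~\ref{prop:kl}}
Given $y(0)$ and $v$, the path of $y$ is known. The problem of estimating $(x_1,\dots,x_M)$ from these data has block-diagonal matrices $\diag(A_i)$, $\diag(B_i)$, $\diag(C_i)$. Its stabilising solution is $\diag(\Theta_i)$, so its steady-state filter consists of the module filters. In particular, $\hat x_i$ is the conditional expectation of $x_i$ given the whole past of $(y,dv)$.

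Apply \eqref{eq:girsanov}, with equality, to the innovations representations of the two networks on $[0,T]$. Then $b$ and $\hat b$ are the outputs of their time-varying Kalman filters, and $c$ is finite. By the second fact, the coefficients of these filters converge to those of the exponentially stable steady-state filters. Under $\mathbb P$ both are driven by stationary signals. Hence $b-s$ and $\hat b-\hat s$ tend to zero in mean square, which gives \eqref{eq:kl}.
\end{proof-of}

\begin{proof-of}{Lemma~\ref{lem:local}}
Let $x^c$ collect all states other than $u$. The noise in $\bar v$ has unit intensity and $du=Kd\bar v$. We can therefore write
\[
dx^c=(A^cx^c+G^cu)\,dt+H^cd\bar v+B^cd\beta^c ,
\]
with $\beta^c$ independent of the noise in $\bar v$. By Assumption~\ref{as:main}, the local filter for this equation has the form \eqref{eq:local} with $F$ Hurwitz. Denote its state by $\hat x^c$. Written in terms of the innovation $\nu$, the pair $(u,\hat x^c)$ has the drift matrix of the network. Since $S$ has full row rank, $P_u\succ0$.

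Replacing $\hat x^c$ by $\xi=\hat x^c-\E[\hat x^c\,|\,u]$ preserves the form \eqref{eq:local} and the matrix $F$, and makes the covariance block-diagonal. Suppose $a^\ast\xi=0$ almost surely. The quadratic variation gives $a^\ast H=0$, and the drift then gives $a^\ast G=0$ and $a^\ast F\xi=0$. So we may restrict $\xi$ to the range of its covariance, which is $F$-invariant. This makes $P\succ0$.

Finally, $\hat x_i$ is the conditional expectation of $x_i$ given the whole observed past, and by \eqref{eq:modfilter} it depends only on the local past. It is thus a block of $\hat x^c$, and $s_i$ is the first block of $C\xi+Du$.
\end{proof-of}

Both filtering problems are detectable whenever the network is stable, because an unobservable eigenvector, padded with zeros, is an eigenvector of the network drift. If each species has its own degradation reaction, then $B_i$ and $B^c$ have full row rank. Stabilising solutions then exist, as claimed after Assumption~\ref{as:main}.

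\section{Preservation of Stability}\label{app:stab}
\begin{proof-of}{Proposition~\ref{prop:stab}}
(i) Let $\chi$ consist of $y$ and the states of the reduced module filters, driven by the full network. Let $\hat A$ be the reduced drift matrix. Then $\hat s=\hat C\chi$ and
\[
d\chi=\hat A\chi\,dt+\hat B(dv-\hat s\,dt)
\]
for some $\hat B$, $\hat C$. The first block row of $\hat B$ is $S$. The matrix $\hat A-\hat B\hat C$ is block lower triangular, and its diagonal blocks after the first are Hurwitz.

Let $\Delta$ be the transfer function from the innovation $dv-s\,dt$ to $s-\hat s$. It is stable and strictly proper, and $\|\Delta\|_\Htwo^2=2\cD$. Suppose $q^\ast\hat A=\mu q^\ast$ with $q\ne0$ and $\operatorname{Re}\mu>0$. If $q^\ast\hat B=0$, the triangular structure forces $q$ to be supported on $y$, which contradicts the full row rank of $S$. So $q^\ast\hat B\ne0$.

The transfer function from the innovation to $q^\ast\chi$ is $q^\ast\hat B(I+\Delta(p))/(p-\mu)$, and it is stable. Hence $I+\Delta(\mu)$ is singular. The Cauchy--Schwarz inequality gives
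\[
1\le\|\Delta(\mu)\|^2\le\frac{\|\Delta\|_\Htwo^2}{2\operatorname{Re}\mu}=\frac{\cD}{\operatorname{Re}\mu}.
\]

(ii) Undoing the shift multiplies the impulse response of $\Delta$ by $e^{-\alpha t}$, so $\cD\le\cD^\alpha$. The argument in (i) applies to the shifted networks. After the shift is undone, the reduced eigenvalues have real part at most $\cD^\alpha-\alpha$.
\end{proof-of}

\begin{lem}\label{lem:cov}
Let $\chi=(y,z)$ be stationary, centred and Gaussian, with
\[
dy=S\,dv,\qquad dz=(\hat Fz+\hat Gy)\,dt+\hat H\,d\tilde v .
\]
Here $\tilde v$ contains $v$ and possibly further signals, $S$ has full row rank, and $\hat F$ is Hurwitz. Let $d\tilde v=b\,dt+d\tilde\nu$, with $\tilde\nu$ Wiener and $b$ adapted, jointly Gaussian and stationary with $\chi$. Then the system in which $b$ is replaced by $\E[b\,|\,\chi]$ is stable and has the stationary covariance $\E\chi\chi^\ast$.
\end{lem}
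\begin{proof}
Write $d\chi=\hat A_0\chi\,dt+\hat B\,d\tilde v$ and $\E[b\,|\,\chi]=\hat C\chi$. Put $\hat A=\hat A_0+\hat B\hat C$ and $\hat P=\E\chi\chi^\ast$. Since $b-\hat C\chi$ is uncorrelated with $\chi$, stationarity gives
\[
\hat A\hat P+\hat P\hat A^\ast+\hat B\hat B^\ast=0 .
\]
If $q^\ast\hat A=\mu q^\ast$ with $\operatorname{Re}\mu\ge0$, this equation gives $q^\ast\hat B=0$, and so $q^\ast\hat A_0=\mu q^\ast$. As $\hat F$ is Hurwitz, the $z$ component of $q$ vanishes. Its $y$ component then annihilates $S$, so $q=0$. Thus $\hat A$ is Hurwitz, and $\hat P$ is the unique solution of its Lyapunov equation.
\end{proof}

\begin{thebibliography}{99}
\bibitem{baratchart} L.~Baratchart and F.~Seyfert. An $L^p$ analog to AAK theory for $p\ge2$. \emph{J. Funct. Anal.}, 191, 2002.
\bibitem{beck} C.~L. Beck, J.~Doyle, and K.~Glover. Model reduction of multidimensional and uncertain systems. \emph{IEEE Trans. Autom. Control}, 41(10), 1996.
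\bibitem{bernstein} D.~S. Bernstein and D.~C. Hyland. The optimal projection equations for reduced-order state estimation. \emph{IEEE Trans. Autom. Control}, 30(6), 1985.
\bibitem{callier} F.~M. Callier, J.~Winkin, and J.~L. Willems. Convergence of the time-invariant Riccati differential equation and LQ-problem: mechanisms of attraction. \emph{Int. J. Control}, 59(4), 1994.
\bibitem{enns} D.~F. Enns. Model reduction with balanced realizations: an error bound and a frequency weighted generalization. In \emph{Proc. Conf. Decision Control}, 1984.
\bibitem{glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39(6), 1984.
\bibitem{green} M.~Green. A relative error bound for balanced stochastic truncation. \emph{IEEE Trans. Autom. Control}, 33(10), 1988.
\bibitem{grigoriadis} K.~M. Grigoriadis and J.~T. Watson. Reduced-order $H_\infty$ and $L_2$--$L_\infty$ filtering via linear matrix inequalities. \emph{IEEE Trans. Aerosp. Electron. Syst.}, 33(4), 1997.
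\bibitem{gugercin} S.~Gugercin, A.~C. Antoulas, and C.~Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. \emph{SIAM J. Matrix Anal. Appl.}, 30(2), 2008.
\bibitem{guruswami} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2012.
\bibitem{hanzon} B.~Hanzon, J.~M. Maciejowski, and C.~T. Chou. Optimal $H_2$ order-one reduction by solving eigenproblems for polynomial equations. Preprint, 2007.
\bibitem{janssen} L.~A.~L. Janssen, B.~Besselink, R.~H.~B. Fey, and N.~van de Wouw. Modular model reduction of interconnected systems: a robust performance analysis perspective. \emph{Automatica}, 160, 2024.
\bibitem{katsoulakis} M.~A. Katsoulakis and P.~Vilanova. Data-driven, variational model reduction of high-dimensional reaction networks. \emph{J. Comput. Phys.}, 401, 2020.
\bibitem{leiter} N.~Leiter and D.~Zelazo. Interface-preserving $H_\infty$ model reduction of network systems. arXiv:2611.12583, 2026.
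\bibitem{liptser} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, 2nd edition, 2001.
\bibitem{overton} M.~L. Overton and R.~S. Womersley. On the sum of the largest eigenvalues of a symmetric matrix. \emph{SIAM J. Matrix Anal. Appl.}, 13(1), 1992.
\bibitem{sandberg} H.~Sandberg and R.~M. Murray. Model reduction of interconnected linear systems. \emph{Optimal Control Appl. Methods}, 30(3), 2009.
\bibitem{sootla} A.~Sootla and J.~Anderson. Structured projection-based model reduction with application to stochastic biochemical networks. arXiv:1510.05784, 2015.
\bibitem{thomas} P.~Thomas, R.~Grima, and A.~V. Straube. Rigorous elimination of fast stochastic variables from the linear noise approximation using projection operators. \emph{Phys. Rev. E}, 86(4):041110, 2012.
\bibitem{treil} S.~Treil and A.~Volberg. A fixed point approach to Nehari's problem and its applications. \emph{Oper. Theory Adv. Appl.}, 71, 1994.
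\bibitem{vandendorpe} A.~Vandendorpe and P.~Van Dooren. Model reduction of interconnected systems. In \emph{Model Order Reduction: Theory, Research Aspects and Applications}. Springer, 2008.
\bibitem{zhang} H.~Zhang et al. Modular model order reduction for inverter-based power systems with stability and accuracy guarantees. arXiv:2610.02477, 2026.
\end{thebibliography}
\end{document}
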